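# Voting in a Neutral Stochastic Environment: The Sharp Efficiency Guarantee of Claim Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society divided into cohesive groups votes on proposals whose components are independent, identically distributed normal variables with zero mean. Efficiency is the ratio of the society's expected capital increment to that of a fully informed planner. With zero claim thresholds, the best voting rule guarantees efficiency $1/\sqrt2$, and two equal groups are a worst case. It is proved that a joint choice of the claim thresholds and the rule gives efficiency above $\sqrt{2/\pi}$ for any number of groups of any sizes. The constant is sharp. The proof rests on a Khintchine inequality with the Gaussian constant for suitably biased random signs.

## 1. INTRODUCTION

This paper concerns the welfare that cohesive groups can secure by voting in a stochastic environment. Chebotarev, Loginov, Tsodikova, Lezina, and Borzenko [1] found that two equal groups deciding by unanimous acceptance serve the society best when both tolerate moderate losses. The optimal claims of one group among egoists were obtained in [2], and the optimal majority threshold for egoists was studied in [3]. Societies with one or two groups are analyzed further in [4].

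We ask what the adjustment of claims can guarantee *regardless of how the society is divided*, and whether two equal groups are the hardest case.

The model is as follows. The $N$ participants form $n$ groups of sizes $g_1,\dots,g_n$. A proposal is a vector of independent $N(0,\sigma^2)$ capital increments, so the environment is *neutral*. Let $X_i$ be the total increment proposed to group $i$. The group votes in favor when $X_i/g_i>t_i$, where $t_i$ is its *claim threshold*. A *procedure* consists of the thresholds and a rule that maps the $n$ votes to acceptance or rejection. As in the welfare problem of [1], the groups follow the prescribed thresholds.

If $A$ is the event of acceptance, the expected capital increment of the society is $E[\mathbf 1_A\sum X_i]$. A planner who observes the proposal obtains $E(\sum X_i)_+=\sigma\sqrt{N/(2\pi)}$. The ratio of these quantities is the *efficiency* of the procedure. Throughout,
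$$\kappa=\sqrt{2/\pi}=0.79788456\ldots$$

For zero thresholds the answer is known. The best rule is the majority with square-root weights (see Barberà and Jackson [5]). Its efficiency is $E|\sum a_i\varepsilon_i|$, where $a_i=\sqrt{g_i/N}$ and the $\varepsilon_i$ are independent fair signs. By Szarek's inequality [6], this is at least $1/\sqrt2$, with equality for two equal groups. Later work improves the bound away from that case [7–9] and for small coefficients [10]. With fair signs, however, the bound $\kappa$ fails for every even number of equal groups.

Nonzero thresholds make the signs biased. We show that this freedom gives the bound $\kappa$ for all group sizes, with no error term. The proof borrows Haagerup's treatment of products of cosines [11] and an instance of the zero-bias identity of Goldstein and Reinert [12].

## 2. EXPECTED CAPITAL OF THE SOCIETY

The lower bound does not require normality. Suppose that $X_1,\dots,X_n$ are independent and integrable, and that each has an even density that is nonincreasing on $[0,\infty)$. Put
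$$b=\Bigl(\sum (E|X_i|)^2\Bigr)^{1/2},\qquad a_i=E|X_i|/b .$$
For $\lambda\ge0$, let $p_i=(1+\tanh\lambda a_i)/2$. The *$\lambda$-procedure* gives group $i$ the weight $a_i$ and the threshold $t_i\le0$ at which it votes in favor with probability $p_i$. A proposal is accepted when the weight of its supporters exceeds $\sum p_ia_i$.

**Theorem 1.** *Under the above assumptions, there is a $\lambda\ge0$ for which the expected capital increment of the society under the $\lambda$-procedure exceeds $b/\sqrt{2\pi}$.*

We derive this from the following inequality, which is proved in Section 3.

**Theorem 2.** *Let $a_1,\dots,a_n>0$ and $\sum a_i^2=1$. Let $S=\sum a_i\varepsilon_i$, where under $E_\lambda$ the signs $\varepsilon_i=\pm1$ are independent with means $\tanh\lambda a_i$. Then there is a $\lambda\ge0$ such that $E_\lambda S\le1/\sqrt2$ and*
$$D(\lambda):=E_\lambda|S-E_\lambda S|>\sqrt{2/\pi}.$$

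**Proof of Theorem 1.** Let $\varepsilon_i$ be the vote of group $i$ and $m_i=\tanh\lambda a_i$. Then $A=\{S>E_\lambda S\}$. The quantile function $q_i$ of $|X_i|$ is convex and vanishes at zero, so $\int_0^mq_i\le m^2\int_0^1q_i$. By symmetry,
$$E[X_i;\,\varepsilon_i=1]=\tfrac12\int_{m_i}^1q_i\ \ge\ \tfrac12ba_i(1-m_i^2).$$
Let $\pi_i$ be the probability that the other votes make group $i$ pivotal. Independence gives
$$E[X_i\mathbf 1_A]=\pi_iE[X_i;\,\varepsilon_i=1],\qquad E[(\varepsilon_i-m_i)\mathbf 1_A]=\tfrac12\pi_i(1-m_i^2).$$
Hence the society receives at least $bE_\lambda(S-E_\lambda S)_+=bD(\lambda)/2$. Now apply Theorem 2. ♦

**Corollary 1.** *In the neutral normal environment, for any number and sizes of the groups, some $\lambda$-procedure has efficiency above $\kappa$. For $n$ equal groups, the supremum of the efficiency over all procedures tends to $\kappa$ as $n\to\infty$.*

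**Proof.** Here $b=\kappa\sigma\sqrt N$, which gives the first statement.

For the second, scale the $X_i$ to be standard normal, with density $f$ and distribution function $F$. Let $Y_i=E(X_i\mid\varepsilon_i)$. No rule yields more than $E(\sum Y_i)_+$. If $t$ is the scaled threshold of group $i$, then
$$\operatorname{Var}Y_i=\frac{f(t)^2}{F(t)(1-F(t))}\le\kappa^2.$$
Indeed, $(2F(t)-1)^2\le1-e^{-t^2}$, as one sees by comparing the normal measures of a square and its circumscribed disk. Also, $E|Y_i|^3\le E|X_i|^3$.

Consider any sequence of procedures and put $v_n=\sum\operatorname{Var}Y_i\le\kappa^2n$. If $v_n\le n/4$, then $E(\sum Y_i)_+\le\sqrt n/4<\kappa\sqrt{n/(2\pi)}$. Along the remaining indices, Lyapunov's theorem and uniform integrability give $E(\sum Y_i)_+=(1+o(1))\sqrt{v_n/(2\pi)}$. ♦

**Remark 1.** For two equal groups, the $\lambda$-procedures use the unanimous acceptance rule. The thresholds found in [1] raise its efficiency from $0.707$ to about $0.863$. Thus, once the claims are adjusted, two equal groups are no longer a worst case. The infimum is approached by many equal groups, and no finite society attains it. ♦

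A lottery over procedures extends the guarantee to all groups at once.

**Corollary 2.** *In the neutral normal environment, let $A$ be any acceptance event, possibly depending on the entire proposal. There is a finite lottery over procedures, drawn independently of the proposal, that gives every group $i$ an expected increment of at least $\kappa|E[X_i\mathbf 1_A]|$.*

**Proof.** Scale each $X_i$ to be standard normal and put $v_i=E[X_i\mathbf 1_A]$. For every unit vector $e$, we have $\langle e,v\rangle\le E(\sum e_iX_i)_+=1/\sqrt{2\pi}$. Therefore $\|v\|\le1/\sqrt{2\pi}$.

Let $C$ be the convex hull of the vectors of expected group increments under all procedures. Suppose that $C$ misses the orthant $\{w:w_i\ge\kappa|v_i|\text{ for all }i\}$. Separation gives a unit vector $c\ge0$ with $\langle c,w\rangle\le\kappa/\sqrt{2\pi}$ on $C$. This contradicts Theorem 1 applied to the variables $c_iX_i$ with $c_i>0$. ♦

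## 3. ANALYSIS OF THE WEIGHTED VOTE

We prove Theorem 2 by contradiction. Assume throughout this section that
$$D(\lambda)\le\kappa\quad\text{whenever }\lambda\ge0\text{ and }E_\lambda S\le1/\sqrt2. \tag{1}$$
From now on $E=E_0$, the weights satisfy $a_1\ge a_2\ge\cdots$, and $G$ is standard normal. Put
$$\tau=\sum a_i^4,\qquad\theta=\kappa-\tfrac12E|S|^3,\qquad\psi(x)=E|S+x|,\qquad\psi_0(x)=E|G+x|.$$
All decimal estimates below come from elementary closed-form expressions.

The first step converts (1) into a statement about fair signs.

**Lemma 1.** *Under (1), if $x^2\le1/2$ and $\tau x^2\le1/4$, then*
$$\psi(x)\le\psi_0(x)+\theta x^2+\kappa\min(2\tau,1)\Bigl(\frac{x^4}8+\frac{x^6}{20}\Bigr)+0.572\,\kappa(2\tau-1)_+x^4. \tag{2}$$

**Proof.** We may take $x\ge0$. Choose $\lambda$ so that $E_\lambda S=\sum a_i\tanh\lambda a_i=x$, and note that $\lambda\ge x$. Write $W=|S|$, $S_i=S-a_i\varepsilon_i$, and $Z=Ee^{\lambda S}$. The biased law has density $e^{\lambda S}/Z$ with respect to the fair one. By symmetry,
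$$ZD(\lambda)=K(\lambda)+E[(x-W)_+e^{\lambda W}],\qquad K(\lambda)=E[\operatorname{sgn}(S)(S-x)e^{\lambda S}]. \tag{3}$$

Expand $S-x=\sum a_i(\varepsilon_i-\tanh\lambda a_i)$ and average the $i$th term over $\varepsilon_i$. This gives
$$K(\lambda)=\sum a_iE\Bigl[J_i\frac{\cosh\lambda S_i}{\cosh\lambda a_i}\Bigr],$$
where $J_i$ equals $1$, $1/2$, or $0$ according as $|S_i|$ is less than, equal to, or greater than $a_i$. We have $K(0)=EW$, and $1-\cosh u/\cosh v\le(v^2-u^2)/2$ for $|u|\le v$. Hence
$$K(\lambda)\ge EW-\lambda^2T,\qquad T=\tfrac12\sum a_iE(a_i^2-S_i^2)_+ .$$
The same averaging yields
$$EW^3=\sum a_iE[\varepsilon_iS|S|]=\sum a_iE\bigl[2a_i\max(|S_i|,a_i)-(a_i^2-S_i^2)_+\bigr]=2EW-2T.$$

By (1), $d=\kappa-EW\ge0$, so $\theta=T+d\ge0$. The Cauchy–Schwarz inequality gives $EW^3\ge1/EW\ge1/\kappa$, whence $\theta/\kappa\le1-\pi/4<0.215$. From (1), (3), and $\lambda\ge x$ we obtain
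$$E[(x-W)_+e^{xW}]-d(1-x^2)\le\kappa(Z-1)+\theta\lambda^2. \tag{4}$$

Next we bound $\lambda$ and $Z$. The function $s\mapsto\tanh^2(\lambda\sqrt s)$ is concave, so
$$dx/d\lambda=1-\sum a_i^2\tanh^2\lambda a_i\ge1-\tanh^2(\lambda\sqrt\tau).$$
Integration gives $x\sqrt\tau\ge\tanh(\lambda\sqrt\tau)$, and then $dx/d\lambda\ge1-\tau x^2$. Put $z=x^2$. Since $d\ln Z/d\lambda=x$,
$$Z\le Z_\tau:=(1-\tau z)^{-1/(2\tau)},\qquad\lambda^2\le\Lambda_\tau:=\frac{\operatorname{artanh}^2\sqrt{\tau z}}\tau=\sum_{k\ge1}\ell_k\tau^{k-1}z^k.$$
The coefficients $\ell_k=\frac1k\sum_{j=1}^k\frac1{2j-1}$ decrease with $k$.

Introduce the linear operator
$$(\mathcal Lh)(x)=e^{x^2}h(x)-\int_0^xh(y)\,x\bigl(2-x(x-y)\bigr)e^{xy}\,dy .$$
Its integral kernel is nonnegative in our range. By Gronwall's inequality, for continuous $h$, the inequality $\mathcal Lh\le0$ on $[0,x_0]$ implies $h\le0$ there.

Integration by parts shows that $\mathcal L1=1-x^2$ and that $\mathcal L$ maps $(x-w)_+$ to $(x-w)_+e^{xw}$ for $w\ge0$. Consequently, $\mathcal Lh=\int_0^xh''(w)(x-w)e^{xw}dw$ for smooth $h$ with $h(0)=h'(0)=0$. As $\psi_0''(w)=\kappa e^{-w^2/2}$, we get
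$$\mathcal L(\psi_0-\kappa)=\kappa(e^{z/2}-1),\qquad\mathcal Lx^{2k}=\sum_{j\ge0}\frac{2k(2k-1)\,z^{k+j}}{j!\,(2k+j-1)(2k+j)} .$$
Since $\psi(x)-\kappa=E(x-W)_+-d$, the left side of (4) equals $\mathcal L(\psi-\kappa)$. Therefore
$$\mathcal L(\psi-\psi_0-\theta x^2)\le\kappa\Gamma_\tau,\qquad\Gamma_\tau=Z_\tau-e^{z/2}+\frac\theta\kappa(\Lambda_\tau-\mathcal Lx^2).$$

It remains to estimate $\Gamma_\tau$, with $\theta$ held fixed. Let $q(x)=x^4/8+x^6/20$. For $z\le1/2$, bounding the tails by geometric series gives
$$
\begin{aligned}
\Gamma_{1/2}&\le\frac{z^2}8+\frac{5z^3}{48}+\frac{23z^4}{384}+\frac{z^5}{24}+0.215\Bigl(\frac{2z^3}{45}+\frac{z^4}{28}+0.03z^5\Bigr)\\
&\le z^2/8+0.1138z^3+0.0676z^4+0.0482z^5\\
&\le z^2/8+0.125z^3+0.0607z^4+0.0193z^5\le\mathcal Lq .
\end{aligned}
$$
Both $Z_\tau$ and $\Lambda_\tau$ are power series in $\tau$ and $z$ with nonnegative coefficients. Thus $\Gamma_\tau$ is convex in $\tau$. As $\Gamma_0\le0$, we have $\Gamma_\tau\le2\tau\mathcal Lq$ for $\tau\le1/2$.

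For $\tau>1/2$, the coefficient of $z^k$ in either series is at most $(2\tau)^{k-1}$ times its value at $\tau=1/2$. Using $\ell_k\le2/3$ for $k\ge2$ and $\tau z\le1/4$, we find
$$\Gamma_\tau-\Gamma_{1/2}\le1.287\sum_{k\ge2}\bigl((2\tau)^{k-1}-1\bigr)\Bigl(\frac z2\Bigr)^k\le\frac{1.287(2\tau-1)z^2}{4(1-\tau z)^2}\le0.572(2\tau-1)\mathcal Lx^4 .$$
In both cases, Gronwall's inequality gives (2). ♦

We now average (2) over $x$ and reach a contradiction in each of three exhaustive cases. In the normal model, $a_1^2$ is the share of the largest group and $\tau$ is the sum of the squared shares.

### 3.1. A Fragmented Society

**Proposition 1.** *Assumption (1) fails if $\tau\le1/5$.*

**Proof.** Let $\xi$ have the symmetric triangular density on $[-1/\sqrt2,1/\sqrt2]$. Its characteristic function is $4(1-\cos(u/\sqrt2))/u^2$. Its second, fourth, and sixth moments are $1/12$, $1/60$, and $1/224$. By (2),
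$$I:=E[\psi(\xi)-\psi_0(\xi)]-\frac\theta{12}\le\kappa\tau\Bigl(\frac1{240}+\frac1{2240}\Bigr)<0.0037\tau. \tag{5}$$
Put $\varphi(u)=\prod\cos a_iu$ and $\Delta=e^{-u^2/2}-\varphi$. We use $E|G|^3=2\kappa$ and the representations
$$|v|=\frac2\pi\int_0^\infty\frac{1-\cos uv}{u^2}du,\qquad|v|^3=\frac{12}\pi\int_0^\infty\frac{\cos uv-1+u^2v^2/2}{u^4}du .$$
They give
$$I=\frac2\pi\int_0^\infty\frac{w(u)\Delta(u)}{u^4}du,\qquad w(u)=\frac{15}4-4\cos\frac u{\sqrt2}\in\Bigl[-\frac14,\frac{31}4\Bigr].$$

Define
$$u_0=\frac\pi2\Bigl(\frac2\tau\Bigr)^{1/4},\quad y=\frac{\tau u^4}{12}+\frac{\tau^2u^6}{45},\quad\Delta_0=e^{-u^2/2}\Bigl(y-\frac{y^2}2\Bigr),\quad\Delta_1=\Delta+\varphi\mathbf 1_{u>u_0}.$$
We claim that $\Delta_1\ge\Delta_0$. This is clear for $u>u_0$. Since $a_2u_0\le\pi/2$ and $a_1u_0<3\pi/2$, for $u\le u_0$ either $\varphi(u)\le0$ or all $a_iu<\pi/2$. The first case is again clear. In the second, $\ln\cos v\le-v^2/2-v^4/12-v^6/45$ and $\sum a_i^6\ge\tau^2$ give $\varphi\le e^{-u^2/2-y}$, which proves the claim.

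Thus $I\ge I_0-I_1-I_2$, where
$$I_0=\frac2\pi\int_0^\infty\frac{w\Delta_0}{u^4}du,\qquad I_1=\frac1{2\pi}\int_{u>0,\,w<0}\frac{\Delta_1-\Delta_0}{u^4}du,\qquad I_2=\frac{31}{2\pi}\int_{u_0}^\infty\frac{|\varphi|}{u^4}du .$$

*The term $I_0$.* For $j=0,2,4,6,8$,
$$w_j:=E[G^jw(G)]=\tfrac{15}4(j-1)!!-4e^{-1/4}c_j,\qquad c_j=1,\ \tfrac12,\ \tfrac14,\ -\tfrac{31}8,\ -\tfrac{895}{16},$$
respectively. Hence
$$\frac{I_0}{\kappa\tau}=\frac{w_0}{12}+\Bigl(\frac{w_2}{45}-\frac{w_4}{288}\Bigr)\tau-\frac{w_6}{540}\tau^2-\frac{w_8}{4050}\tau^3 .$$
This polynomial is concave on $[0,1/5]$, with endpoint values $0.05289\ldots$ and $0.04918\ldots$. Therefore $I_0>0.0392\tau$.

*The term $I_1$.* The domain of integration lies in $[0,0.51]\cup[8,\infty)$. On the first interval, use $-\ln\cos v\le v^2/2+v^4/12+v^6/40$, valid for $|v|\le0.35$. It gives
$$\Delta_1-\Delta_0\le\tau^{3/2}u^6/40+y^2/2\le\tau u^6/80 .$$

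For $8\le u\le u_0$, expand $\Delta$ as a telescoping sum. We have $|\cos v-e^{-v^2/2}|\le v^4/8$. For $j\ge2$ we also have $|\cos a_ju|\le e^{-a_j^2u^2/2}$ and $a_1^2+a_j^2\le\sqrt{2\tau}<0.64$. Hence $\Delta_1\le\tau u^4e^{-0.18u^2}/8$. The same bound holds for $u>u_0$, since there $\tau u^4>8$. For $u\ge8$ it also bounds $-\Delta_0\le e^{-u^2/2}y^2/2$, because $y\le0.006\tau u^6$. Consequently,
$$I_1\le\frac\tau{2\pi}\Bigl(\frac{0.51^3}{240}+\frac14\int_8^\infty e^{-0.18u^2}du\Bigr)<0.0001\tau .$$

*The term $I_2$.* By Hölder's inequality,
$$I_2\le\frac{31}{2\pi}\prod B(a_i^2)^{a_i^2},\qquad B(s)=\int_{u_0}^\infty|\cos(u\sqrt s)|^{1/s}\frac{du}{u^4},\qquad 0<s\le\frac1{\sqrt5}.$$
Let $\beta=\sqrt{\pi/2}/45$. The part of $B(s)$ with $u\sqrt s\le\pi/2$ is at most
$$\int_{u_0}^\infty\frac{e^{-u^2/2}}{u^4}du\le\frac{e^{-u_0^2/2}}{u_0^4(u_0+4/u_0)}\le0.071\beta\tau^2 .$$
The ratio of the middle expression to $\tau^2$ increases with $\tau$, so it suffices to check the last inequality at $\tau=1/5$.

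The remaining part is at most $s^{3/2}\int_0^{\pi/2}(\cos t)^{1/s}\,\Sigma(t)\,dt$, where $\Sigma(t)=\sum_{k\ne0}(t+k\pi)^{-4}$. The series $45\Sigma(t)=1+\frac{20}{21}t^2+\cdots$ has nonnegative coefficients, and $\Sigma(\pi/2)=1/3-16/\pi^4$. It follows that on $[0,\pi/2)$,
$$45\Sigma(t)\le1+\tfrac{20}{21}t^2+0.7t^4\le1+t^2+\tfrac23t^4+\tfrac{17}{45}t^6\le\cos^{-2}t .$$
Watson's inequality [13], $\Gamma(v+1)/\Gamma(v+\frac12)\ge\sqrt{v+1/4}$ for $v\ge0$, gives $\int_0^{\pi/2}\cos^pt\,dt\le\sqrt{\pi/(2p+1)}$ for $p\ge0$. So this part is at most $\beta s^2/\sqrt{1-1.5s}$. Altogether,
$$B(s)\le\beta\tau^2H(s/\tau),\qquad H(\eta)=\frac{0.071+\eta^2}{\sqrt{1-0.3\min(\eta,\sqrt5)}} .$$

The function $\ln H$ lies below its tangent at $1$, whose slope is $k=2.08\ldots$. To see this, note that the equation
$$\frac{2\eta}{0.071+\eta^2}+\frac{0.15}{1-0.3\eta}-k=0$$
reduces to a cubic. Its left side is negative at $0$ and $\sqrt5$, and positive at $1/2$ and just below $10/3$. Its roots are therefore $1$, one point of $(0,1/2)$, and one point of $(\sqrt5,10/3)$. For $\eta>\sqrt5$ we have $(\ln H)'<2/\eta<k$. Hence the maximum of $\ln H(\eta)-k\eta$ is at $0$ or $1$, and $H(0)<H(1)e^{-k}$ shows that it is at $1$.

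Since $\sum a_i^2(a_i^2/\tau)=1$, we obtain
$$I_2\le\frac{31}{2\pi}\beta H(1)\tau^2<0.176\tau^2\le0.0352\tau .$$
Thus $I>0.0039\tau$, contrary to (5). ♦

### 3.2. A Concentrated Society without a Majority Group

For the remaining cases put $a=a_1$, $r=\sqrt{1-a^2}$, and $\rho=|S_1|$. Let $U$ be uniform on $[-1,1]$ and independent of $S$. For $0<l\le a$, conditioning on $\rho$ gives
$$
\begin{aligned}
M(l)&:=E|S+lU|+\frac{l^2}6E|S|^3\\
&=a+\frac{E[(\rho-a+l)_+^2-(\rho-a-l)_+^2]}{4l}+\frac{l^2}6\bigl(a^3+3ar^2+E(\rho-a)_+^3\bigr).
\end{aligned}\tag{6}
$$
We have $\psi_0(x)\le\kappa(1+x^2/2-x^4/24+x^6/240)$. If $l^2\le1/2$ and $\tau l^2\le1/4$, averaging (2) therefore yields
$$\frac{M(l)}\kappa\le1+\frac{l^2}2-\frac{l^4}{120}+\frac{l^6}{1680}+\min\bigl(\tau,\tfrac12\bigr)\Bigl(\frac{l^4}{20}+\frac{l^6}{70}\Bigr)+0.1144(2\tau-1)_+l^4. \tag{7}$$

**Proposition 2.** *Assumption (1) fails if $\tau\ge1/5$ and $a^2\le1/2$.*

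**Proof.** Take $l=a$ and put $s=a^2$, so that $1/5\le\tau\le s\le1/2$. The inequality of arithmetic and geometric means and the inequality $(\rho-3.6a)^2\ge0$ give, respectively,
$$(\rho-a)_+^3\ge\frac{27a}4(\rho-2a)_+^2,\qquad(\rho-2a)_+\le\frac{|\rho^2-1.44s|}{7.2a}.$$
Moreover,
$$Q:=E(\rho^2-1.44s)^2=2\bigl((1-s)^2+s^2-\tau\bigr)+(1-2.44s)^2 .$$
Substitute these relations in (6) and (7) and multiply by $a^3$. We obtain $V(s,\tau)\le0$, where
$$
\begin{aligned}
V(s,\tau)={}&\frac s4+\frac{3s^2}4+\frac{s^3}2-\frac{s^4}3-\frac{(1-4.5s^2)_+Q}{207.36}\\
&-\kappa s^{3/2}\Bigl[1+\frac s2-\frac{s^2}{120}+\frac{s^3}{1680}+\tau\Bigl(\frac{s^2}{20}+\frac{s^3}{70}\Bigr)\Bigr].
\end{aligned}
$$
We show that $V>0$ on $[1/5,1/2]^2$. As $V$ is affine in $\tau$, only the two extreme values of $\tau$ matter. The table gives $10^5V$, rounded down.

| $s$ | 0.20 | 0.25 | 0.30 | 0.35 | 0.40 | 0.45 | 0.50 |
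|---|---|---|---|---|---|---|---|
| $\tau=1/5$ | 12 | 19 | 10 | 8 | 28 | 79 | 130 |
| $\tau=1/2$ | 245 | 217 | 163 | 105 | 55 | 22 | 9 |

To pass between the nodes, we bound $\partial^2V/\partial s^2$ from above.

- The first four terms contribute $1.5+3s-4s^2\le2.0625$.
- On $[1/5,\sqrt2/3]$, the second derivative of $(1-4.5s^2)Q$ is $18\tau-7.0928+239.76s-537.4944s^2\ge-10$. So the fifth term contributes less than $0.049$. Its corner at $\sqrt2/3$ is concave, since $Q\ge0$.
- The last term contributes at most $-\kappa(0.75s^{-1/2}+1.875s^{1/2})<-1.892$.

Thus $V-0.11s^2$ is concave in $s$. Between adjacent nodes, $V$ falls below its chord by at most $0.22\cdot0.05^2/8<7\cdot10^{-5}$. The table now gives $V>0$. ♦

### 3.3. A Society with a Majority Group

**Proposition 3.** *Assumption (1) fails if $a^2\ge1/2$.*

**Proof.** By (1), $a\le E|S|\le\kappa$, so $0.6<r\le1/\sqrt2$. Take $l=r$. This is admissible in (7), because $\tau r^2\le a^2r^2\le1/4$. With $c=a-r\in[0,r]$,
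$$(\rho-c)_+^2\ge\Bigl(1-\frac cr\Bigr)(\rho^2-rc)+\frac cr(\rho-r)_+^2 . \tag{8}$$
Indeed, (8) is an identity when the positive parts are removed, and its right side is nonpositive for $\rho<c$. We also claim that
$$(\rho-a-r)_+^2\le\frac cr(\rho-r)_+^2+\frac{2r^3}3(\rho-a)_+^3 . \tag{9}$$

Put $y=(\rho-a)/r$ and $v=r^2$. Only $y\ge1$ needs checking. Since $2ar\le1$, we have $c/r\ge1-2v$. Also $\rho-r\ge ry$. So (9) follows from
$$\tfrac23v^2y^3-2vy^2+2y-1\ge0 .$$
For $y\ge2$, the minimum of the left side over all real $v$ is $y/2-1\ge0$. For $1\le y\le2$, its minimum over $v\le1/2$ is $y^3/6-(y-1)^2\ge0$.

By (6), (8), and (9),
$$M(r)\ge\frac1{4r}+\frac{3r}4+h(r),\qquad h(r)=\frac{(r^2+2r^4)\sqrt{1-r^2}}6 .$$
Let $\delta=1/\sqrt2-r\in[0,0.11]$. From $\tau\le a^4+r^4$ we get $2\tau-1\le(1-2r^2)^2$. Furthermore, $(1-2r^2)r^2\le\sqrt2\,\delta$. Hence (7) implies
$$\Phi(r):=\frac1{4r}+\frac{3r}4+h(r)-\kappa\Bigl(1+\frac{r^2}2+\frac{r^4}{60}+\frac{13r^6}{1680}\Bigr)\le0.183\delta^2. \tag{10}$$

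Direct evaluation gives $\Phi(1/\sqrt2)>0.00028$ and $\Phi'(1/\sqrt2)<-0.0062$. On $[0.6,1/\sqrt2]$,
$$h''=\frac{2+15v-60v^2+40v^3}{6(1-v)^{3/2}}\ge-\frac{\sqrt2}6,\qquad\Phi''\ge\sqrt2-\frac{\sqrt2}6-\kappa\Bigl(1+\frac1{10}+\frac{13}{224}\Bigr)>0.254 .$$
Consequently,
$$\Phi(r)-0.183\delta^2>0.00028+\delta(0.0062-0.056\delta)>0,$$
which contradicts (10). ♦

Propositions 1–3 cover all weight vectors, so Theorem 2 is proved.

## 4. CONCLUSION

In the neutral normal environment, the exact efficiency that can be guaranteed for every division of the society into cohesive groups is $\sqrt{2/\pi}$ when the claim thresholds are adjustable. With zero thresholds it is $1/\sqrt2$. Square-root weights, nonpositive claims, and a quota of at least one half suffice, and a single parameter determines both the claims and the quota. The combination of tolerant groups and a conservative rule, found for two groups in [1], thus provides the best possible uniform guarantee.

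We do not assert that a $\lambda$-procedure is optimal for each particular society, or that self-interested groups would choose its thresholds. The corresponding guarantee for environments with nonzero mean is left open.
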